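# Half a Run More: Sharp Budgets for Safely Improving Best-of-N

Claude

*Autonomous unpublished manuscript*

## Abstract

Majority-of-the-Bests replaces a draw from the answer distribution of Best-of-$m$ with an estimate of its mode. At a finite budget this can backfire: even when the mode is correct, the estimate can be right less often than the draw. We ask how many samples are needed to improve on Best-of-$m$ without such losses, and we find two sharp thresholds. If no loss is allowed, the answer is exactly $2m+1$. If the loss only has to vanish as $m$ grows, the answer is $(3/2+o(1))m$. Below this threshold, a rule with vanishing loss has vanishing gain on every question. Above it, an explicit rule has a gain that does not shrink with $m$ and an exponentially small loss. The construction also compresses voting. On two-answer questions, the majority of an odd number $k$ of independent Best-of-$m$ runs can be reproduced in distribution from $((3k+1)/4+o(1))m$ samples, and no smaller constant suffices.

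## 1 Introduction

Two standard methods turn many outputs of a language model into one answer. Self-consistency (SC) returns the most frequent answer (Wang et al., 2023). Best-of-$N$ (BoN) returns the answer that a reward model scores highest (Cobbe et al., 2021). SC has a finite-sample guarantee that goes back to Condorcet (1785): whenever the correct answer is the most likely one, a vote among three samples is at least as accurate as a single sample.

Rakhsha et al. (2025) carry the idea of voting over to BoN. They observe that the correct answer is often the mode of the Best-of-$m$ answer distribution $\pi_m$, and they give two ways to find this mode. BoN+SC votes among independent Best-of-$m$ runs, which is expensive. Majority-of-the-Bests (MoB) votes among bootstrap resamples of a single pool of $N$ outputs. They prove that the bootstrap estimate is consistent as $m\to\infty$ and $m/N\to0$, under conditions on the reward tails. Qian et al. (2024) give error bounds for subsample voting that decay exponentially in $N/m$.

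Neither result gives Condorcet's guarantee, and MoB can violate it (Section 3). Running BoN on the larger pool can violate it too, because of reward hacking (Khalaf et al., 2025; Yano et al., 2026). BoN+SC has the guarantee, but its smallest useful instance costs $3m$ samples. This raises our question. *What is the smallest budget at which some rule improves on Best-of-$m$ while harming no question whose mode is correct?*

We answer it for every finite answer set, with no assumption on reward tails. The exact threshold is $2m+1$ (Theorem 1). If the harm only has to vanish as $m\to\infty$, the threshold is $3m/2$, half the cost of a three-run vote (Theorem 2). We also find the smallest budget that reproduces BoN+SC itself, both for two answers and for many answers (Theorem 3).

The closest result we know is due to Han et al. (2026). They study $n$ binary questions, with no reward model and a predictor that is competent on average. They show that strictly dominating one query per question takes $2n+1$ queries in total. Like their proof, our proof of Theorem 1 finds forced factors of a polynomial. McCormack (2025) uses the same principle for unbiased tests. Our constructions use the alternating weights of Good and Toulmin (1956) and the representation of order statistics by Rényi (1953). Theorem 3 is related in spirit to Bernoulli factories (Keane and O'Brien, 1994) and sample amplification (Axelrod et al., 2020). We know of no earlier counterpart to the thresholds in Theorems 2 and 3.

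## 2 Background

Answers lie in a finite set $\mathcal Z$ of size $K\ge2$. A *question* is the joint law $P$ of the reward and the final answer of one output. We assume that two independent outputs with different answers almost surely have different rewards. Best-of-$m$ returns the answer of the highest-reward output among $m$ independent outputs. We denote its law by $\pi_m^P$. If $z^*$ is a mode of $\pi_m^P$, we write

$$p=\pi_m^P(z^*),\qquad \Delta=p-\max_{z\ne z^*}\pi_m^P(z).$$

A *rule with budget $N$* is any measurable map from $N$ reward–answer pairs to a distribution on $\mathcal Z$. Let $\sigma^P$ be the law of its answer when the pairs are drawn independently from $P$. Its *gain* is the vector

$$G(P)=\sigma^P-\pi_m^P .$$

**Harm.** The *harm* of a rule is the supremum of $-G_{z^*}(P)$ over all questions $P$ for which $\pi_m^P$ has a unique mode $z^*$. It is the largest loss of success probability, relative to Best-of-$m$, on a question whose mode is correct. A rule is *safe* if its harm is zero.

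## 3 Motivation: A Correct Mode Is Not Enough

Consider a two-answer question with a perfect reward model, on which each output is correct with probability $0.8/m$. As $m\to\infty$, Best-of-$m$ succeeds with probability $1-e^{-0.8}\approx0.55$.

Now run MoB with subsample size $m$ and budget $N=3m$. If the pool contains $i$ correct outputs, the bootstrap gives the wrong answer probability $(1-i/N)^m\to e^{-i/3}$. This limit is below $1/2$ exactly when $i\ge3$. The success probability of MoB therefore tends to

$$\mathbb P(\mathrm{Poisson}(2.4)\ge3)\approx0.43 .$$

So MoB loses twelve percentage points with three times the budget, on a question whose mode is correct. We next determine the budgets at which such losses can be avoided.

## 4 Safe Improvement of Best-of-$m$

### 4.1 Zero Harm

For $1\le j\le m$, the *overlapped vote* uses $2m+j$ outputs. Let $Z_1$, $Z_2$ and $Z_3$ be the Best-of-$m$ answers of outputs $1,\dots,m$, of outputs $j+1,\dots,j+m$, and of the last $m$ outputs. The rule returns $Z_2$ if $Z_2=Z_3$, and $Z_1$ otherwise.

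**Theorem 1.** *Let $m\ge1$.*

*(i) Every safe rule with budget $N\le2m$ has $\sigma^P=\pi_m^P$ on every question.*

*(ii) The overlapped vote is safe, and it has $G_{z^*}(P)\ge\frac jm\,p(1-p)\Delta$ on every question.*

Thus $2m$ samples allow no safe improvement anywhere. One more sample allows a strict improvement on every question that has a unique mode and is not already solved with certainty.

### 4.2 Vanishing Harm

Tolerating a negligible harm lowers the threshold by half a run.

**Theorem 2.**

*(i) Let $c<3/2$ and $\gamma>0$. There are $\epsilon>0$ and $m_0$, depending only on $c,\gamma,K$, with the following property. For $m\ge m_0$, every rule with budget $N\le cm$ and harm at most $\epsilon$ has $\|G(P)\|_\infty\le\gamma$ on every question.*

*(ii) Let $0<\delta\le1$ and $c>3/2+\delta$. There is a constant $C=C(c,\delta,K)$ such that, for every $m$, some rule with budget $\lfloor cm\rfloor$ satisfies*

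$$G_{z^*}(P)\ \ge\ \frac{\delta^2}{8}\,p(1-p)\Delta-Ce^{-m/C}$$

*on every question. In particular, its harm is at most $Ce^{-m/C}$.*

Part (i) with $m=N$ covers comparisons with BoN at equal budget. Suppose that a rule, such as MoB with any fixed or adaptive subsample size, gains more than $\gamma$ over BoN on one question. For large $N$, it must then lose an amount independent of $N$ on some question where BoN's mode is correct.

The rule in part (ii) uses only the ranks of the rewards. Put $\lambda=3/2+\delta$ and $\rho=1-1/\lambda$.

1. Sort the outputs by decreasing reward. For $0\le i<\lfloor N-\lambda m\rfloor$, keep the $(i+1)$-th output independently with probability $\lambda m/(N-i)$. Discard all other outputs.
2. List the kept answers in order. Extend this list to an infinite word $w=w_1w_2\cdots$ by repeating the top-ranked answer.
3. Return $z$ with probability $\phi_z(w)$.

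The probabilities in Step 3 are

$$\phi_z(w)=\frac1\lambda\sum_{a\ge1}\rho^{a-1}\mathbb I[w_a=z]+\frac\delta8H_z(w), \tag{1}$$

where, with the convention $0^0=1$,

$$H_z(w)=\frac{2\delta}{\lambda^3}\sum_{1\le a<b<d}\frac{(-1)^{a-1}\rho^{d-b-1}}{(2\lambda)^{b-2}}\Big\{h_z(w_b,w_d,w_a)+(2\delta-1)^{b-a-1}\big[h_z(w_a,w_d,w_b)+h_z(w_a,w_b,w_d)\big]\Big\}, \tag{2}$$

$$h_z(u,v,y)=\tfrac12\big(\mathbb I[u=z]-\mathbb I[v=z]\big)\big(\mathbb I[y=u]-\mathbb I[y=v]\big).$$

### 4.3 The Cost of BoN+SC

BoN+SC with $k$ runs returns the most frequent of $k$ independent Best-of-$m$ answers, breaking ties uniformly. Let $c_k$ be the infimum of those $c$ for which rules with budget $\lfloor cm\rfloor$ match its answer distribution up to $o(1)$ as $m\to\infty$, uniformly over questions. Trivially $c_k\le k$.

**Theorem 3.** *Let $k\ge3$.*

*(i) If $K=2$ and $k$ is odd, then $c_k=(3k+1)/4$.*

*(ii) For every $K$ we have $c_k\le k-1/2$, with equality if $K\ge k$.*

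*For any $c$ above these values, the error can be made exponentially small in $m$.*

In particular, a three-run vote costs two and a half runs for every $K$. With two answers, almost a quarter of the budget of a large vote is redundant. Unlike early stopping, which saves samples on average, these rules use a fixed budget that can be generated in parallel.

## 5 Intuitions for the Two Thresholds

This section is informal, and the proofs are in the appendices.

Place outputs with answer $A$ and total probability $1-t$ above all other rewards. Best-of-$m$ misses $A$ with probability $O(t^m)$, so the gain of a safe rule has $m$ zeros at $t=0$. For two answers, the gain also vanishes at the value of $t$ where they tie. By varying a second parameter, we show that it must vanish at all $m$ complex solutions of the tie equation. These $2m$ zeros use up the degree available with $2m$ samples.

Now put $t=1-x/m$ and let $m\to\infty$ with $N=cm$. The zeros at $t=0$ turn into a growth bound: the gain times $e^{cx}$ is an entire function of exponential type at most $c-1$. The complex ties turn into a progression with step $2\pi\mathrm i$. A nonzero function that vanishes on such a progression must have type at least $1/2$, so $c\ge3/2$.

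The same constant appears in the construction. If $i$ is Poisson with mean $\lambda x$, then $(1-r/\lambda)^i$ is an unbiased estimate of $e^{-rx}$, even when $r>\lambda$. The alternating weights for two runs are dominated by the positive weights for one run exactly when $|1-2/\lambda|\le1-1/\lambda$, that is, when $\lambda\ge3/2$.

## 6 Conclusion and Future Work

Moving from a Best-of-$m$ draw toward its mode requires $2m+1$ samples with zero harm, and $(3/2+o(1))m$ samples with vanishing harm. These are worst-case statements, so they are compatible with the average gains that Rakhsha et al. (2025) measure for MoB. We have run no experiments, and the factor $\delta^2/8$ is not optimized. The critical case $N/m\to3/2$ remains open, as does the value of $c_k$ for $3\le K<k$.

## List of Appendices

- Appendix A proves the lower bounds in Theorems 1 and 2.
- Appendix B proves the upper bounds in Theorems 1 and 2.
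- Appendix C proves Theorem 3.

## A Lower Bounds

### A.1 Layered Questions

Every question is a total variation limit of questions whose rewards are bounded above, so it suffices to treat those. For $u\le\infty$, let $\mathcal Q_u$ be the set of questions whose rewards are bounded above by a number less than $u$. A functional of $P$ has *degree $N$* if it is the expectation of a bounded function of $N$ independent outputs.

A *layer* $L_\nu$ over $P$ is a question whose reward is uniform on a compact interval strictly above the rewards of $P$, and whose answer is an independent draw from $\nu$. We write $L_A$ when $\nu$ is the point mass at $A$. The Best-of-$m$ distribution of $(1-t)L_\nu+tP$ is

$$(1-t^m)\nu+t^m\pi_m^P. \tag{3}$$

Suppose a rule has harm at most $\epsilon$. Any mode $z$ of $\pi_m^P$ becomes the unique mode when a layer $L_z$ is added. Letting $t\to1$ shows that $G_z(P)\ge-\epsilon$ for every mode $z$.

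Call $P$ *balanced on* $S\subseteq\mathcal Z$ if $\pi_m^P$ is constant on $S$. Since the coordinates of $G$ sum to zero,

$$\|G(P)\|_\infty\le K\epsilon\quad\text{if $P$ is balanced on }\mathcal Z. \tag{4}$$

If $t^m<1/2$, then $A$ is the unique mode for $(1-t)L_A+tP$. On this question,

$$1-\sigma(A)\le t^m+\epsilon. \tag{5}$$

Both lower bounds use the following family. Let $A\in S$ and $|S|=n+1\ge2$, and let $\nu$ be uniform on $S\setminus\{A\}$. Suppose $P$ is balanced on $S\setminus\{A\}$ with common value $b$, and put $a=\pi_m^P(A)$. With $L_A$ over $L_\nu$ over $P$, define

$$P_{s,t}=(1-t)L_A+(t-s)L_\nu+sP,\qquad0\le s\le t\le1 .$$

Best-of-$m$ gives $A$ probability $1-t^m+as^m$, and gives each other answer in $S$ probability $(t^m-s^m)/n+bs^m$. So $P_{s,t}$ is balanced on $S$ exactly when

$$F(s,t):=(n+1)t^m-\beta s^m-n=0,\qquad\text{where }\beta=1+n(a-b). \tag{6}$$

Since $nb\le1$, we have $na\le\beta\le n+1$.

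**Lemma 1.** *Let $\Phi$ have degree $N$ and let $\beta>0$. If $\Phi(P_{s,t})=0$ whenever $P_{s,t}$ is balanced on $S$, then $F$ divides the polynomial $\Phi(P_{s,t})$.*

*Proof.* View $F$ as a polynomial in $t$ over $\mathbb C[s]$. Its constant term $-(\beta s^m+n)$ has a simple root, so $F$ is irreducible by Eisenstein's criterion. For every small $s>0$, it has a zero with $s<t<1$. The two polynomials thus have infinitely many common zeros, and Bézout's theorem gives the claim. ∎

**Lemma 2.** *Let $\Phi$ have degree $N$ on $\mathcal Q_u$ and vanish on all questions balanced on $\mathcal Z$. Suppose that $\Phi((1-t)L_A+tP)=O(t^{N-m+1})$ as $t\to0$, for all $A$, all $P$, and all layers $L_A\in\mathcal Q_u$ over $P$. Then $\Phi=0$ on $\mathcal Q_u$.*

*Proof.* We show, by downward induction on $S$, that $\Phi$ vanishes on questions balanced on $S$. This suffices, because every question is balanced on a singleton.

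Assume the claim for $S$, and let $P$ be balanced on $S\setminus\{A\}$. If $\beta>0$, Lemma 1 gives $\Phi(P_{s,t})=F(s,t)Q(s,t)$ with $\deg Q\le N-m$. Since $F(0,0)\ne0$, the hypothesis gives $Q(\theta t,t)=O(t^{N-m+1})$ for every $\theta\in[0,1]$. Hence $Q=0$, and $\Phi(P)=\Phi(P_{1,1})=0$.

If $\beta=0$, apply this argument to $(1-\tau)L_A+\tau P$, which has $a>0$, and let $\tau\to1$. ∎

### A.2 Proof of Theorem 1(i)

We may take $N=2m$ and assume that the rule $\phi$ is symmetric in its inputs. Let $\psi$ be the rule that runs Best-of-$m$ on a uniformly random $m$-subset of the inputs, so that $G(P)=\mathbb E_P[\phi-\psi]$.

Fix an interval with left endpoint $u$, and let $L_B$, $B\in\mathcal Z$, be the layers on this interval. By (3) and (5), for $P\in\mathcal Q_u$ there is a vector $\Gamma^B(P)$ such that

$$G((1-t)L_B+tP)=\Gamma^B(P)\,t^m+O(t^{m+1}). \tag{7}$$

We will show that $\Gamma^B=0$. Since the interval is arbitrary, (4) and Lemma 2 then give $G=0$.

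Expand the left side of (7) according to the number $j$ of outputs drawn from $P$. The $j$-th term is a multiple of $t^j(1-t)^{2m-j}$, so the terms with $j<m$ vanish. Therefore $\Gamma^B$ has degree $m$, with symmetric kernel

$$g^B(x_1,\dots,x_m)=\binom{2m}{m}\,\mathbb E\,(\phi-\psi)(Y_1,\dots,Y_m,x_1,\dots,x_m),\qquad Y_i\overset{\text{iid}}\sim L_B .$$

*Step 1: $\sum_B\Gamma^B(P)=0$ if $P$ is balanced on $\mathcal Z$.* Apply Lemma 1 with $S=\mathcal Z$ and $A=B$, so that $\beta=1$, and set $s=t$. This shows that the polynomial (7) is divisible by $1-t^m$. Its degree is at most $2m$, so it equals $\Gamma^B(P)t^m(1-t^m)$. Its derivative at $t=1$ is $-m\Gamma^B(P)$.

The derivative of $G((1-t)L+tP)$ at $t=1$ is affine in $L$. When $L$ is the average of the $L_B$, the mixture is balanced for all $t$, so this derivative is zero. This proves the claim.

*Step 2: $\Gamma^B(P)=0$ if $P$ has a single answer $y$.* If $y=B$, safety makes (7) vanish identically. Otherwise, let $P^\tau=(1-\tau)L'_B+\tau P$, where $L'_B\in\mathcal Q_u$ is a layer over $P$. Take $S=\{B,y\}$ and $A=B$.

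A balanced question $P^\tau_{s,t}$ has two modes of probability $1/2$, so its gain is zero. Lemma 1 thus applies with $\beta=2(1-\tau^m)$. Setting $s=t$ and letting $\tau\to1$, we find that (7) vanishes at the $m$ complex roots of $2t^m=1$. It also vanishes to order $m$ at $t=0$, and it vanishes at $t=1$ by safety. Having $2m+1$ zeros, it is identically zero.

*Step 3: all kernels vanish.* By Steps 1 and 2, Lemma 2 with degree $m$ gives $\sum_B\Gamma^B=0$ on $\mathcal Q_u$. Let $x=(x_1,\dots,x_m)$ have rewards below $u$, with no tie between different answers. Every distribution on these points belongs to $\mathcal Q_u$. Comparing coefficients of the resulting homogeneous polynomial in their weights gives

$$\textstyle\sum_Bg^B(x)=0. \tag{8}$$

Let $y$ be the top answer of $x$. On the inputs that define $g^B(x)$, the rule $\psi$ returns only $B$ or $y$. Hence $g^y_y(x)\le0$, and $g^B_z(x)\ge0$ for $z\notin\{B,y\}$. Together with (8), this gives $g^z_z(x)\le0$ for every $z$ and every such $x$.

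On the other hand, safety applied to (7) for small $t$ gives $\Gamma^z_z(P)\ge0$. Taking $P$ to be the empirical distribution of $x$ forces $g^z_z(x)=0$. Now (8) gives $g^B_z(x)=0$ for all $B$ and all $z\ne y$. The coordinates of $g^B(x)$ sum to zero, so $g^B(x)=0$. Hence $\Gamma^B=0$. ∎

### A.3 Proof of Theorem 2(i)

We use Carlson's theorem in the following form (Boas, 1954, §9.2). An entire function that vanishes on the integers and satisfies $|f(\zeta)|\le Ce^{\tau|\zeta|}$ for some $\tau<\pi$ is identically zero.

We may assume $1<c<3/2$ and $N=\lfloor cm\rfloor$. It suffices to take any sequence of rules with $m\to\infty$ and harm tending to zero, and to show that their gains $G_m$ tend to zero uniformly. We prove this for questions balanced on $S$, by downward induction on $S$. The case $S=\mathcal Z$ is (4), and the case of a singleton is the theorem.

Suppose the claim holds for $S$ but fails for $S\setminus\{A\}$. Along a subsequence there are then questions $P^m$, balanced on $S\setminus\{A\}$, with $\|G_m(P^m)\|_\infty\ge4\xi$ for some $\xi>0$. Add to $P^m$ a layer $L_A$ of mass $\xi/m$. This changes the gain by at most $(N+m)\xi/m\le3\xi$. We may therefore assume that $\|G_m(P^m)\|_\infty\ge\xi$, and that the constant in (6) satisfies $\beta_m\ge1-e^{-\xi}$.

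*The limiting gain.* Consider $P^m_{s,t}$ with $t=1-x/m$ and $s=t(1-y/m)$, for $x,y\ge0$. Let $\phi^m_{ij}$ be the law of the rule's answer given that $i$ outputs come from the top layer and $j$ from the middle layer. It does not depend on $x$ or $y$. Pass to a subsequence along which $\phi^m_{ij}\to\phi_{ij}$ for all $i,j$, and $\pi_m^{P^m}\to\mu$. Then $\beta_m\to\beta>0$.

The two counts converge in total variation to independent Poisson variables, locally uniformly in $(x,y)$. So the answer distribution of the rule converges locally uniformly to

$$\sigma(x,y)=e^{-c(x+y)}\sum_{i,j\ge0}\phi_{ij}\frac{(cx)^i(cy)^j}{i!\,j!}. \tag{9}$$

For $z\ne A$, the gain converges locally uniformly to

$$G_z(x,y)=\sigma_z(x,y)-e^{-x}\big[(1-e^{-y})\nu(z)+e^{-y}\mu(z)\big].$$

This function extends to an entire function on $\mathbb C^2$.

*Periodic zeros.* The balance equation (6) reads

$$(1-x/m)^m\big[n+1-\beta_m(1-y/m)^m\big]=n .$$

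For each large fixed $y$, it has solutions $x_m$ that converge to the positive solution of $ne^x=n+1-\beta e^{-y}$. Define

$$y(x)=\log\beta-\log(n+1-ne^x).$$

By the induction hypothesis, $G_z(x,y(x))=0$ on an open real interval $J$ on which $x>0$ and $y(x)>0$.

With the principal logarithm, $y(x)$ is holomorphic and $2\pi\mathrm i$-periodic on the half-plane $\operatorname{Re}x<\log(1+1/n)$. By the identity theorem, $G_z(x,y(x))=0$ throughout this half-plane. Therefore, for $x_0\in J$ and $y_0=y(x_0)$,

$$G_z(x_0+2\pi\mathrm i\,l,\ y_0)=0\qquad\text{for all }l\in\mathbb Z. \tag{10}$$

*Growth.* By (5), $\sigma_z(x,y_0)\le e^{-x}$ for real $x>\log2$. By (9), the function $e^{cx}\sigma_z(x,y_0)$ has nonnegative Taylor coefficients. Its modulus at a complex $x$ is thus at most its value at $|x|$. It follows that

$$|e^{cx}G_z(x,y_0)|\le Ce^{(c-1)|x|}\qquad(x\in\mathbb C).$$

Substitute $x=x_0+2\pi\mathrm i\zeta$. Since $2\pi(c-1)<\pi$, Carlson's theorem and (10) give $G_z(\cdot,y_0)=0$. This holds for an interval of values $y_0$, so $G_z=0$ for every $z\ne A$.

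Evaluating at $(0,0)$, and using that the coordinates of a gain sum to zero, we get $G_m(P^m)\to0$. This is a contradiction. ∎

## B Upper Bounds

### B.1 Proof of Theorem 1(ii)

Write $\pi=\pi_m^P$ and $D(z,v)=\mathbb P(Z_1=z,Z_2=v)$. The matrix $D$ is symmetric, and $Z_3$ is independent of $(Z_1,Z_2)$. The rule changes the answer $Z_1$ only when $Z_2=Z_3\ne Z_1$. Hence

$$G_z(P)=\sum_{v\ne z}D(z,v)\big(\pi(z)-\pi(v)\big)=\mathbb E\,h_z(Z_1,Z_2,Z_3).$$

We use Theorem 5.1 of Hoeffding (1948). If two copies of a symmetric square-integrable function of $n$ i.i.d. variables share exactly $i$ arguments, their covariance is at most $i/n$ times the variance. Apply this to $\mathbb I[Z_1=z^*]$ and $\mathbb I[Z_2=z^*]$. With $\delta=j/m$, it gives $\sum_{v\ne z^*}D(z^*,v)\ge\delta p(1-p)$. Therefore

$$\mathbb E\,h_{z^*}(Z_1,Z_2,Z_3)\ge\delta\,p(1-p)\Delta. \tag{11}$$

This proves the claim. ∎

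### B.2 Reduction to a Poisson Process

Generate the reward of an output by applying its quantile function to a uniform variable $U$, and call $-m\log U$ the *depth* of the output. Depths are exponential with rate $1/m$. Sorting by increasing depth and sorting by decreasing reward give the same sequence of answers. Let $\eta(\cdot\mid x)$ be the law of the answer at depth $x$, and call $\eta$ the *profile*. A Best-of-$m$ run is then exactly a draw from $\eta$ at an $\mathrm{Exp}(1)$ depth.

Take a Poisson process of rate $\lambda$ on $(0,\infty)$, and draw an answer from $\eta$ independently at each of its points. Let $W=W_1W_2\cdots$ be the resulting word.

Call a function on infinite words *regular* if there are $C$ and $\kappa<1$ such that, for all $n\ge0$, its values on two words sharing their first $n$ letters differ by at most $C\kappa^n$. Call a functional of the profile *$\lambda$-positive* if there is a regular $f\ge0$ such that the functional equals $\mathbb Ef(W)$ for all profiles.

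**Lemma 3.**

*(a) The product of a $\lambda_1$-positive and a $\lambda_2$-positive functional is $(\lambda_1+\lambda_2)$-positive. A $\lambda$-positive functional is $\lambda'$-positive for every $\lambda'>\lambda$.*

*(b) Let $(q_z)_{z\in\mathcal Z}$ be $\lambda$-positive functionals that sum to one, and let $c>\lambda$. Then there are rules with budget $N=\lfloor cm\rfloor$ such that $\|\sigma^P-q\|_\infty\le Ce^{-m/C}$, where $C$ is independent of $m$ and $P$.*

*Proof.* (a) Split the letters independently into two words, with probabilities proportional to $\lambda_1$ and $\lambda_2$. These words come from independent Poisson processes of rates $\lambda_1$ and $\lambda_2$. Average the product of the two functions over the splitting. The result is nonnegative and has the required expectation. It is regular because $\mathbb E\kappa^{\mathrm{Bin}(n,\theta)}$ decays exponentially in $n$ for $\theta>0$. For the second claim, multiply by the constant functional $1$.

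(b) Let $\phi_z\ge0$ represent $q_z$. We first check that $f=\sum_z\phi_z-1$ vanishes. Take the profile that equals $z_1,\dots,z_n$ on consecutive intervals of lengths $x_1,\dots,x_n$, and equals $z_{n+1}$ afterwards. Then $e^{\lambda\sum x_j}\mathbb Ef(W)$ is a power series that vanishes identically. Its coefficient of $x_1\cdots x_n$ is $\lambda^nf(z_1\cdots z_nz_{n+1}z_{n+1}\cdots)$. So $f$ vanishes on eventually constant words, and hence everywhere by regularity.

Now run Steps 1–3 of Section 4.2 with this $\lambda$ and this $\phi$. The gaps between the ordered depths are independent exponentials with rates $(N-i)/m$, for $i=0,1,\dots$ (Rényi, 1953). For $i<n:=\lfloor N-\lambda m\rfloor$, these rates are at least $\lambda$. We can therefore realize the first $n$ depths by merging the Poisson process with extra points that arrive at rate $(N-i)/m-\lambda$ after $i$ points in total.

The $(i+1)$-th point belongs to the Poisson process with probability $\lambda m/(N-i)$. These events are independent of one another and of the depths. Under this coupling, Step 1 keeps exactly a prefix $W_1\cdots W_T$, and $T$ stochastically dominates $\mathrm{Bin}(n,\lambda/c)$. The error is at most

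$$C\,\mathbb E\kappa^T\le C\big(1-(1-\kappa)\lambda/c\big)^n .$$

Since $n\ge(c-\lambda)m-2$, this proves the claim, after enlarging $C$ to cover small $m$. ∎

**Signed jumps.** For $0<r<2\lambda$, the Good–Toulmin weights $\omega_r(a)=\frac r\lambda(1-\frac r\lambda)^{a-1}$ decay geometrically in absolute value, and

$$\sum_{a\ge1}\omega_r(a)\,\frac{\lambda^ax^{a-1}e^{-\lambda x}}{(a-1)!}=re^{-rx}. \tag{12}$$

The fraction is the density of the $a$-th point of the Poisson process, and the process restarts at that point. So advancing $a$ letters with weight $\omega_r(a)$ has the same effect on expectations as advancing by an independent $\mathrm{Exp}(r)$ depth, drawing an answer there, and starting a fresh process. By absolute convergence, such jumps can be composed.

### B.3 Proof of Theorem 2(ii)

Let $\lambda=3/2+\delta$. By (12) with $r=1$, the first term of (1), evaluated at $W$, has expectation $\pi_m^P(z)$. We compute the expectation of the second term and then check that $\phi_z\ge0$.

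*Expectation.* Take four independent exponential depths, each carrying an answer drawn from $\eta$. One is shared and has rate $1-\delta$, two are private and have rate $\delta$, and the fourth has rate $1$. For $i=1,2$, let $Z_i$ be the answer at the smaller of the shared depth and the $i$-th private depth. Let $Z_3$ be the answer at the fourth depth.

If $\delta=j/n$, this is the overlapped vote with runs made of $n$ i.i.d. depths of rate $1/n$. So (11) holds for rational $\delta$, and by continuity for all $\delta\in(0,1]$.

The function $h_z$ is symmetric in its first two arguments and vanishes when they agree. It therefore contributes only when $Z_1$ and $Z_2$ are drawn at different depths. By memorylessness, this happens in three ways:

| Position of $Z_3$ by depth | Probability | Rates of the three independent gaps |
|---|---|---|
| first | $\frac1{2+\delta}\cdot\frac{2\delta}{1+\delta}$ | $2+\delta,\ 1+\delta,\ 1$ |
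| second | $\frac\delta{2+\delta}$ | $2+\delta,\ 2,\ 1$ |
| third | $\frac\delta{2+\delta}$ | $2+\delta,\ 2,\ 1$ |

In each row, the probability times the product of the rates is $2\delta$. For $r=2+\delta,\ 1+\delta,\ 2,\ 1$, the ratio $1-r/\lambda$ equals

$$-\frac1{2\lambda},\qquad\frac1{2\lambda},\qquad\frac{2\delta-1}{2\lambda},\qquad\rho,$$

respectively. Replacing the three gaps by signed jumps gives exactly (2). Hence $\mathbb EH_z(W)=\mathbb Eh_z(Z_1,Z_2,Z_3)$.

*Positivity.* If $z$ does not occur in $w$, then $\phi_z(w)=0$. Otherwise, let $i$ be its first position. Only terms with $d\ge i$ contribute to (2), and the expression in braces has absolute value at most $3/2$. Put $\theta=1/(2\lambda\rho)=1/(1+2\delta)$, so that $1-\theta=\delta/(\lambda\rho)$. Then

$$|H_z(w)|\le\frac{3\delta}{\lambda^3}\sum_{b\ge2}(b-1)\theta^{b-2}\sum_{d\ge i}\rho^{d-3}=\frac{3\delta}{\lambda^3}\cdot\frac{\lambda^2\rho^2}{\delta^2}\cdot\lambda\rho^{i-3}=\frac3\delta\,\rho^{i-1}.$$

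Since $\lambda\le5/2$, we obtain $\phi_z(w)\ge(2/5-3/8)\rho^{i-1}>0$.

The functions $\phi_z$ are regular because their weights decay geometrically. They sum to one because $\sum_zh_z=0$. Lemma 3(b) and (11) complete the proof. ∎

## C Proof of Theorem 3

### C.1 Saving Half a Run

**Lemma 4.** *Let $k\ge2$ and let $f:\mathcal Z^k\to[0,\infty)$ be symmetric. Suppose that, for every tuple and every answer $u$, some coordinate can be replaced by $u$ without decreasing $f$. Then, for independent Best-of-$m$ answers $Z_1,\dots,Z_k$, the functional $\mathbb Ef(Z_1,\dots,Z_k)$ is $(k-\frac12)$-positive.*

*Proof.* Let $\lambda=k-1/2$. Given a word $w$, independently send each letter to one of $k-1$ lists, with probability $1/\lambda$ for each list. Discard it with the remaining probability $1/(2\lambda)$. Let $Y(w)$ be the tuple of first letters of the lists, and put $V(u;w)=\mathbb Ef(u,Y(w))$.

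The shallowest of the $k$ runs has depth $\mathrm{Exp}(k)$, and the others lie at independent $\mathrm{Exp}(1)$ distances beyond it. By (12), our functional equals $\mathbb E\hat f(W)$ for the regular function

$$\hat f(w)=\frac k\lambda\sum_{a\ge1}\Big(-\frac1{2\lambda}\Big)^{a-1}V(w_a;\,w_{a+1}w_{a+2}\cdots).$$

Pair each term with odd $a$ with the next term. To prove $\hat f\ge0$, it then suffices to show that

$$V(u;vw)\ge\frac1{2\lambda}V(v;w)$$

for all letters $u,v$ and all words $w$.

Let $Y=Y(w)$, and let $Y^{i\to u}$ be $Y$ with its $i$-th entry replaced by $u$. Conditioning on where the letter $v$ is sent, and using the symmetry of $f$, we get

$$V(u;vw)=\frac1{2\lambda}\mathbb Ef(u,Y)+\frac1\lambda\sum_{i=1}^{k-1}\mathbb Ef(v,Y^{i\to u}).$$

The $k$ tuples on the right are all the ways of replacing one coordinate of $(v,Y)$ by $u$. For every value of $Y$, one of them has $f$-value at least $f(v,Y)$, and the others contribute nonnegative terms. Each coefficient is at least $1/(2\lambda)$, so the inequality follows. ∎

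### C.2 Upper Bounds

By Lemma 3(b), it suffices to show that each winning probability of BoN+SC is $\lambda$-positive for the stated value of $\lambda$.

For (ii), let $f$ be the probability that $z$ wins, given the $k$ votes. We check the hypothesis of Lemma 4. There is nothing to check if $f=0$ or if $u$ already appears among the votes. If all votes are for $z$, replace any one of them, and $z$ still wins because $k\ge3$. Otherwise, replace a vote that is not for $z$. If $z$ had one vote, all votes were distinct and remain distinct. If $z$ had at least two votes, no new answer ties with it. In both cases $f$ does not decrease.

For (i), the function $f(u,v)=\mathbb I[u\ne v]$ also satisfies the hypothesis, because any answer differs from at least one of two distinct answers. Write $q=\pi_m^P(z)$. For $K=2$, Lemma 4 shows that $q(1-q)$ is $3/2$-positive. The functional $q$ is $1$-positive, with function $\mathbb I[w_1=z]$.

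Write $k=2\ell-1$. The answer $z$ wins if it is the first to collect $\ell$ votes, which has probability

$$M(q)=\sum_{j=0}^{\ell-1}\binom{\ell-1+j}{j}\,q^{\ell-j}\,\big[q(1-q)\big]^j. \tag{13}$$

By Lemma 3(a), the $j$-th term is $(\ell+j/2)$-positive. The sum is therefore $\lambda$-positive for $\lambda=(3\ell-1)/2=(3k+1)/4$.

### C.3 Lower Bounds

Suppose that rules with budget $\lfloor cm\rfloor$ match BoN+SC up to $o(1)$. Fix an answer law $\nu$ with $\nu(A)=0$. Consider the question $(x/m)L_A+(1-x/m)L_\nu$, with $L_A$ on top. BoN+SC returns a given $z\ne A$ with probability $M((1-x/m)^m)$, where $M(q)=\sum_j\alpha_jq^j$ is a polynomial that does not depend on $m$.

Passing to a subsequence as in (9), we find numbers $\phi_i\ge0$ such that

$$\sum_{i\ge0}\phi_i\frac{(cx)^i}{i!}=\sum_j\alpha_je^{(c-j)x}\qquad(x\ge0).$$

Comparing coefficients gives

$$\sum_j\alpha_j(c-j)^i\ge0\qquad\text{for every }i\ge0. \tag{14}$$

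For (i), $M$ is the polynomial (13). It has $\alpha_j=0$ for $j<\ell$, and $\alpha_k\ne0$. If $c<(k+\ell)/2$, then $c-k<0$ and $|c-k|>|c-j|$ for $\ell\le j<k$. The left side of (14) would then alternate in sign for large $i$. Hence $c\ge(k+\ell)/2=(3k+1)/4$.

For (ii), let $K\ge k$. Give $\nu$ mass $\epsilon$ at $z$, and spread the remaining mass evenly over $k-2$ further answers. The answer $z$ can win with a single vote only if all $k$ answers in play receive one vote each. So, as $\epsilon\to0$, the polynomial $M(q)/\epsilon$ converges coefficientwise to a positive multiple of $q^{k-1}(1-q)$. Taking $i=2$ in (14) gives $(c-k+1)^2\ge(c-k)^2$, that is, $c\ge k-1/2$. ∎
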